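# Volatility of volatility without the spot volatility: minimax rates, central limit theorems and identification from an arbitrary set of Fourier coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Fourier coefficients of the log-price carry the volatility of volatility. The frequencies are arbitrary, and each may be contaminated by Gaussian noise of its own level. If $m_k$ is the weighted number of pairs of frequencies at distance $k$, the minimax mean squared error for the integrated volatility of volatility is of order $1/(1+\sum_k\min\{1,m_k/k^2\}^2)$, uniformly over all designs. The rate is attained under arbitrary leverage by a Fourier estimator that needs no quarticity correction. We prove a stable central limit theorem for it and give feasible confidence intervals. The volatility of volatility can be recovered exactly if and only if the series diverges. This holds for every set with at least $cN^{5/7}$ frequencies below $N$, and the exponent is sharp. For $1<\alpha\le 7/5$, the frequencies $\lfloor i^\alpha\rfloor$ determine the volatility of volatility at every instant and the volatility at none.

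**Keywords:** volatility of volatility, Fourier analysis, minimax rate, identification, difference sets.

**JEL Classification:** C14, C58.

## 1 Introduction

The volatility of volatility is two steps removed from the data, since it measures the fluctuations of a process that is itself latent. Most estimators take the two steps in turn. They estimate the spot volatility and then compute a corrected quadratic variation of the estimated path.

In this way Aït-Sahalia and Jacod [1] and Vetter [21] obtain the rate $n^{1/4}$ from $n$ returns, which is optimal by Hoffmann [4]. Li, Liu and Zhang [8] obtain $n^{1/8}$ under microstructure noise. More recently, Liu, Liu, Yang and Zhou [9] allow jumps of infinite variation, and Liu [10] determines the minimax rates in their presence. All these results use the complete record of returns.

The Fourier method of Malliavin and Mancino [11] instead applies a convolution formula twice to the Fourier coefficients of the returns. Toscano, Livieri, Mancino and Marmi [20] prove that the resulting estimator, introduced in [19], reaches the rate $n^{1/4}$ once a multiple of the quarticity is subtracted. They emphasize that no estimate of the spot volatility is needed. However, the coefficients they use also determine the spot volatility in the limit. This raises a question which, to our knowledge, has not been asked. *Which Fourier coefficients of the price carry the volatility of volatility, and can they do so without carrying the spot volatility?*

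We answer it for an arbitrary set of frequencies and an arbitrary Gaussian noise spectrum. Let $m_k$ count the pairs of available frequencies at distance $k$, discounted for noise. We prove that the minimax rate for the integrated volatility of volatility is $(1+\mathcal I)^{1/2}$, where
$$\mathcal I=\sum_{k\ge1}\min\{1,m_k/k^2\}^2 .$$
The bounds are non-asymptotic, and their constants do not depend on the design. The rates $n^{1/4}$ and $n^{1/8}$ are two values of this formula. The estimator attaining it is a covariance between products of well-separated coefficients. The separation makes the bias correction of [20] unnecessary, and the centering removes the boundary term of a non-periodic volatility path.

With infinitely many frequencies, the same series decides whether exact recovery is possible. The primes suffice and the squares do not, and the critical growth of the counting function is $N^{5/7}$. There are also sets which determine the whole path of the volatility of volatility, but neither a single value of the volatility nor its integral over any proper subinterval.

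Two other lines of work are close to ours. Ogawa and Uemura [14] and Hoshino [5] recover a diffusion coefficient from its stochastic Fourier coefficients, using all or all but finitely many of them. Further, in the absence of drift and leverage, the coefficients form a conditionally stationary Gaussian sequence whose spectral density is the volatility. The counts $m_k$ are therefore familiar from spectral analysis with missing observations [15] and from covariance estimation on sparse rulers [2, 18]. Those works estimate the spectral density or the covariances, whereas our target is the quadratic variation of the spectral density.

We also borrow three standard ideas: deleting diagonal terms when estimating a quadratic functional [3], weighting frequencies by their information [17], and using second-moment calculations for lower bounds [6].

Section 2 gives the assumptions and defines the estimator. Section 3 states the minimax rates and the central limit theorems, Section 4 treats identification, and Section 5 concludes. Appendix A contains the proofs and Appendix B the auxiliary lemmas.

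## 2 Frequency designs and estimators: definition and assumptions

We use the model of [20], with time rescaled to $[0,1]$.

**(A.I)** The log-price $p$ and the variance $v=\sigma^2$ satisfy
$$dp(t)=\sigma(t)\,dW_t+b(t)\,dt,\qquad dv(t)=\gamma(t)\,dZ_t+\beta(t)\,dt,$$
where $W$ and $Z$ are Brownian motions with correlation $\rho\in[-1,1]$.

**(A.II)** The processes $\sigma,\gamma,b,\beta$ are continuous and adapted, and $\sigma,\gamma$ are positive.

**(A.III)** The process $\gamma$ is a continuous Itô semimartingale with locally bounded drift and diffusion coefficients.

For $A\ge2$, let $\mathcal P(A)$ be the class of such models in which $v,1/v,\gamma,|b|,|\beta|$ and the coefficients of $\gamma$ are bounded by $A$. Our targets are
$$\Gamma_j=\int_0^1e^{-2\pi{\rm i}jt}\gamma^2(t)\,dt,\qquad j\ge0,$$
and above all the integrated volatility of volatility $\Gamma_0$.

Let $n\in\{2,3,\dots\}\cup\{\infty\}$. Put $\varphi_n(t)=\lfloor nt\rfloor/n$ and $\varphi_\infty(t)=t$, and define
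$$e_s(t)=e^{-2\pi{\rm i}s\varphi_n(t)},\qquad c_s(dp)=\int_0^1e_s\,dp,\qquad c_s(v)=\int_0^1e_s\,v\,dt .$$
For finite $n$, the $c_s(dp)$ are the discrete Fourier coefficients of $n$ equally spaced returns.

A *design* is a sequence $a=(a_s)_{s\ge0}$ in $[0,1]$ with $a_s=0$ for $s>n/2$. It is *finite* if it has finite support. For each $s$ with $a_s>0$ we observe
$$Y_s=c_s(dp)+\tau_s\,c_s(dB),\qquad a_s=\frac1{1+\tau_s^2},\tag{1}$$
where $B$ is a Brownian motion independent of the model. We set $Y_{-s}=\overline{Y_s}$, $a_{-s}=a_s$ and $\tau_{-s}=\tau_s$.

The design $a=1_\Lambda$ means that the frequencies in $\Lambda$ are observed exactly and the others not at all. For finite $n$, (1) also covers any independent centered Gaussian noise in the returns whose covariance matrix is circulant.

Define
$$m_k=\sum_{s\ge0}a_sa_{s+k},\qquad \mathcal I_j(a)=\sum_{k\ge1}\min\Big\{1,\frac{m_k}{k^2},\frac{m_{k+j}}{k^2}\Big\}^2,\qquad \mathcal I(a)=\mathcal I_0(a).\tag{2}$$

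We now construct the estimator of $\Gamma_j$ for a finite design. For a lag $k\ge1$, write
$$k'=k+j,\qquad \mu_k=\min\{m_k,m_{k'}\},\qquad q_k=\min\{1,\mu_k/k^2\}.$$
Call $k$ *usable* if $k>j$ and $\mu_k\ge32k$. The other lags contribute at most $j+\sum_k\min\{1,32/k\}^2\le j+64$ to $\mathcal I_j(a)$. Given a non-empty set $\mathcal K$ of usable lags, put
$$\mathcal E=\sum_{k\in\mathcal K}q_k^2,\qquad w_k=q_k^2/\mathcal E .$$

Let $\pi_k(t)=a_ta_{t+k}/m_k$ for $t\ge0$. Let $\Pi_k$ be the probability distribution $\pi_{k'}(s)\pi_k(t)$ conditioned on
$$\min\{s,\,t,\,|s-t|\}\ge\mu_k/8.\tag{3}$$
We write $\mathbb M$ for the deterministic average over $(k,s,t)$ with weights $w_k\Pi_k(s,t)$.

Finally, let $d_k=n(1-e^{-2\pi{\rm i}k/n})$, or $d_k=2\pi{\rm i}k$ if $n=\infty$. The estimator is
$$\widehat\Gamma_j=\mathbb M[UU']-\mathbb M[U]\,\mathbb M[U'],\qquad U=d_{k'}Y_{s+k'}Y_{-s},\quad U'=d_{-k}Y_{-t-k}Y_t .\tag{4}$$
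It is real when $j=0$.

**Remark 2.1.** Condition (3) excludes the pairs of nearby frequencies that produce the quarticity bias. The centering in (4) has a different purpose. For $n=\infty$ and any probability weights with $\max_kw_k\to0$, Lemmas B.1 and B.2 give
$$\sum_kw_k|2\pi k\,c_k(v)|^2=\sum_kw_k|c_k(dv)-c_0(dv)|^2\longrightarrow\Gamma_0+(v(1)-v(0))^2$$
in probability. Thus the convention that $v$ has equal endpoint values, adopted in the proofs of [20], is a real restriction for the uncentered convolution. The estimator (4) does not need it.

## 3 Minimax rates and central limit theorems

**Theorem 3.1.** *There is a constant $C$, depending only on $A$, such that for every $n$, every finite design, every $j\ge0$ and every set $\mathcal K$ of usable lags with $\mathcal E\ge1$,*
$$\sup_{\mathcal P(A)}E|\widehat\Gamma_j-\Gamma_j|^2\le C/\mathcal E .$$

For $j=0$, no estimator has a smaller order of error than (4) computed with all usable lags, whatever the design.

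**Theorem 3.2.** *There is an absolute constant $c>0$ such that, for every $n$, every design with $\mathcal I(a)<\infty$ and every estimator $\widehat T$ based on (1),*
$$\sup_{\mathcal P(2)}P\Big(|\widehat T-\Gamma_0|\ge c\,(1+\mathcal I(a))^{-1/2}\Big)\ge\frac14 .\tag{5}$$
*Consequently, for every $n$ and every design, finite or not,*
$$\inf_{\widehat T}\sup_{\mathcal P(A)}E(\widehat T-\Gamma_0)^2\asymp\frac1{1+\mathcal I(a)},\tag{6}$$
*with constants depending only on $A$.*

**Remark 3.3.** The series is easily evaluated in the following cases.

(i) If $a$ is non-increasing, then $m_0-k\le m_k\le m_0$, and the rate is $(1+\sum_sa_s^2)^{1/4}$. The complete noiseless sample gives $n^{1/4}$. Independent $\mathcal N(0,\omega^2)$ price errors, with the first and last identified, give $\tau_s^2=4\omega^2n\sin^2(\pi s/n)$ and the rate $n^{1/8}$.

(ii) Since $m_k\le m_0$ for every design, no choice of $N$ frequencies improves on $N^{1/4}$.

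(iii) For $N$ noiseless frequencies in arithmetic progression with step $h$, we have $1+\mathcal I\asymp1+\sqrt N/h$. Consistent estimation is then possible if and only if $h=o(\sqrt N)$, although the integrated volatility can be estimated at rate $\sqrt N$ for every $h$.

We next consider a sequence of pairs $(n,a)$ with finite designs and $\mathcal I(a)\to\infty$. Fix $G\ge1$ and take $j=0$. Split the usable lags into $G$ consecutive blocks, each with $\mathcal E\sim\mathcal I(a)/G$, and let $\widehat\Gamma^{(g)}$ be the estimator (4) computed from block $g$. The case $G=1$ is the full estimator.

**Theorem 3.4.** *Under (A.I)-(A.III), let $\mathcal V_{gg}$ be the random variables defined in (A.9). Along the sequence they are almost surely bounded away from zero and infinity, and*
$$\Big(\mathcal I(a)^{1/2}\,\frac{\widehat\Gamma^{(g)}-\Gamma_0}{\sqrt{\mathcal V_{gg}}}\Big)_{g\le G}\longrightarrow\mathcal N(0,{\rm Id}_G)\qquad\text{stably in law.}$$

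The variances depend on the arithmetic of the design. Their estimation can be avoided by the convex hull method of Kuchibhotla, Balakrishnan and Wasserman [7].

**Theorem 3.5.** *In the setting of Theorem 3.4,*
$$P\Big(\min_g\widehat\Gamma^{(g)}\le\Gamma_0\le\max_g\widehat\Gamma^{(g)}\Big)\longrightarrow1-2^{1-G},$$
*and the interval has length $O_P(\mathcal I(a)^{-1/2})$.*

## 4 Identification from infinitely many coefficients

In this section $n=\infty$. A functional of $(v,\gamma)$ is *recoverable* from a design if one measurable function of the observations equals it almost surely in every model satisfying (A.I)-(A.III).

**Theorem 4.1.** *For every design the following statements hold.*

*(i) $\Gamma_0$ is recoverable if and only if $\mathcal I(a)=\infty$.*

*(ii) If $\mathcal I_j(a)=\infty$ for all $j\ge0$, the whole path of $\gamma^2$ is recoverable.*

*(iii) For $k\ge1$, $c_k(v)$ is recoverable if and only if $m_k=\infty$. For each $t_0\in[0,1]$, $v(t_0)$ is recoverable if and only if $m_k=\infty$ for all $k\ge1$.*

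*(iv) If $m_k<\infty$ for all $k\ge1$, then $\int_0^1fv\,dt$ is not recoverable for any real $f\in L^1$ that is not almost everywhere constant.*

**Theorem 4.2.** *Let $a=1_\Lambda$ with $\Lambda\subset\mathbb N$.*

*(i) If $\limsup_{N\to\infty}N^{-5/7}\,\#(\Lambda\cap[1,N])>0$, then $\Gamma_0$ is recoverable.*

*(ii) Let $\Lambda=\{\lfloor i^\alpha\rfloor:i\ge1\}$ with $1<\alpha\le7/5$. Then the whole path of $\gamma^2$ is recoverable. No value $v(t_0)$ is recoverable, and neither is the integral of $v$ over any interval of length strictly between $0$ and $1$.*

*(iii) For the same set with $\alpha>7/5$, $\Gamma_0$ is not recoverable. Hence the exponent $5/7$ cannot be lowered.*

**Remark 4.3.** In (ii), the proof gives $m_k\asymp k^{(2-\alpha)/(\alpha-1)}$ for large $k$. The convolution formula estimates $c_k(v)$ with an error of order $m_k^{-1/2}$, while $c_k(v)$ is itself of order $1/k$. For $4/3<\alpha\le7/5$, the error dominates at every large lag. The path of $\gamma^2$ is still determined exactly, by pooling infinitely many lags.

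## 5 Conclusions

The information that a set of Fourier coefficients carries about the volatility of volatility is measured, up to constants, by a series built from its differences. The series gives the minimax rate in finite samples and the criterion for exact recovery in the limit. It shows that the volatility of volatility can be known when the spot volatility cannot.

We have not sought the efficient constant or studied numerical performance. The condition in Theorem 4.1(ii) is only shown to be sufficient. Irregular grids, and noise that is not Gaussian or not circulant, are not covered.

## Appendix A: proofs

**Remark A.1.** It suffices to prove the positive statements in $\mathcal P(A)$. Indeed, stop a general model at the first time $\kappa$ at which one of the bounds is reached. Then continue with $b(\kappa)$ and $dv=\chi_A(v)(\gamma(\kappa)dZ+\beta(\kappa)dt)$. Here $\chi_A$ is smooth, equals $1$ on $[1/A,A]$ and is positive exactly on $(1/(2A),2A)$. If the bounds fail at time $0$, start from fixed values. The new model lies in some $\mathcal P(A')$ and agrees with the original one with probability tending to one as $A\to\infty$.

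Constants $c,C$ may change from line to line. They never depend on $n$, $a$, $j$ or $\mathcal K$. We write $|r|_n$ for the distance from $r$ to $n\mathbb Z$, with $|r|_\infty=|r|$.

### A.1 Preliminary decomposition

Let $X=(p,v,B)$. We use the iterated integrals $I_r$ with respect to $X$ and the Wick products ${:}\cdots{:}$ of Lemma B.1. With $g_r$ as in Lemma B.2, set
$$\mathbf y_x=e_x\,(1,0,\tau_x),\qquad\mathbf g_r=g_r\,(0,1,0),\qquad V_r=I_1(\mathbf g_r)=\int_0^1g_r\,dv .$$
Then $Y_x=I_1(\mathbf y_x)$, $\|\mathbf y_x\|^2=1/a_x$ and $\|\mathbf g_r\|\le1$. Indexed modulo $n$, the $\mathbf y_x$ and $\mathbf g_r$ form an orthogonal system. Moreover,
$$\langle Y_x,Y_y\rangle=c_{x+y}(v)\ \text{ if }|x+y|_n>0,\qquad d_rc_r(v)=V_r-V_0 .\tag{A.1}$$

For a triple $(k,s,t)$ of positive weight, put
$$x_1=s+k',\qquad x_2=-s,\qquad x_3=-t-k,\qquad x_4=t.$$
These four frequencies sum to $j$.

The atoms of $\pi_k$ and $\pi_{k'}$ are at most $1/\mu_k$. Condition (3) therefore removes a mass of at most $(4\cdot\mu_k/8+3)/\mu_k<2/3$, so that
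$$\Pi_k(s,t)\le3\,\pi_{k'}(s)\pi_k(t).\tag{A.2}$$
For $x\in\{x_1,x_2\}$ and $x'\in\{x_3,x_4\}$, we have $|x+x'|_n\ge\big||x|-|x'|\big|\ge|s-t|-k'$. Since $k'<2k\le\mu_k/16$, it follows that
$$|x+x'|_n\ge\mu_k/16,\qquad\mu_k/8\le|x_i|\le n/2 .\tag{A.3}$$
The weights satisfy
$$w_k\le\frac{q_k}{\mathcal E},\qquad\frac{w_kk^2}{\mu_k}\le\frac{q_k}{\mathcal E},\qquad\sum_k\frac{w_kk^2}{\mu_k^2}\le\frac1{\mathcal E}\sum_k\frac1{k^2}\le\frac2{\mathcal E}.\tag{A.4}$$

By (A.1),
$$U+V_0=V_{k'}+d_{k'}{:}Y_{x_1}Y_{x_2}{:}\,,\qquad U'+V_0=V_{-k}+d_{-k}{:}Y_{x_3}Y_{x_4}{:}\,.$$
Adding $V_0$ to $U$ and $U'$ does not change the covariance (4). The product formula of Lemma B.1 then gives the exact decomposition
$$\widehat\Gamma_j-\Gamma_j=I_2(f_2)+I_3(f_3)+I_4(f_4)+R_1+\dots+R_5,\tag{A.5}$$
with kernels
$$\begin{aligned}
f_2&=\mathbb M[\mathbf g_{k'}\otimes\mathbf g_{-k}],\\
f_3&=\mathbb M[d_{k'}\,\mathbf g_{-k}\otimes\mathbf y_{x_1}\otimes\mathbf y_{x_2}]+\mathbb M[d_{-k}\,\mathbf g_{k'}\otimes\mathbf y_{x_3}\otimes\mathbf y_{x_4}],\\
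f_4&=\mathbb M[d_{k'}d_{-k}\,\mathbf y_{x_1}\otimes\mathbf y_{x_2}\otimes\mathbf y_{x_3}\otimes\mathbf y_{x_4}].
\end{aligned}$$

To write the remainders, let $y,y'$ be two of the four frequencies, put $r=j-y-y'$, and define
$$D(y,y')=V_r\,{:}Y_yY_{y'}{:}-{:}V_rY_yY_{y'}{:}=\langle V_r,Y_y\rangle Y_{y'}+\langle V_r,Y_{y'}\rangle Y_y .$$
Then
$$\begin{aligned}
R_1&=\mathbb M\langle V_{k'},V_{-k}\rangle-\Gamma_j,\\
R_2&=-\mathbb M[U+V_0]\,\mathbb M[U'+V_0],\\
R_3&=\mathbb M[d_{k'}D(x_1,x_2)+d_{-k}D(x_3,x_4)],\\
R_4&=\mathbb M\Big[d_{k'}d_{-k}\sum_{y\in\{x_1,x_2\},\ y'\in\{x_3,x_4\}}c_{j-y-y'}(v)\,{:}Y_yY_{y'}{:}\Big],\\
R_5&=\mathbb M\big[d_{k'}d_{-k}\big(c_{x_1+x_3}(v)c_{x_2+x_4}(v)+c_{x_1+x_4}(v)c_{x_2+x_3}(v)\big)\big].
\end{aligned}$$
Steps I and II prove Theorem 3.1. Steps III and IV prove Theorem 3.2.

### A.2 Step I. The leading terms

After equal tensors are collected, $f_2$, the two halves of $f_3$, and $f_4$ are orthogonal sums indexed by $k$, $(k,s)$, $(k,t)$ and $(k,s,t)$, respectively. By (A.2), the squared norms of their terms are at most
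$$w_k^2,\qquad C\frac{w_k^2k^2}{\mu_k}\pi_{k'}(s),\qquad C\frac{w_k^2k^2}{\mu_k}\pi_k(t),\qquad C\frac{w_k^2k^4}{\mu_k^2}\pi_{k'}(s)\pi_k(t).$$
By (A.4), these are bounded by
$$C\,(q_k/\mathcal E)^2\quad\text{times}\quad1,\quad\pi_{k'}(s),\quad\pi_k(t),\quad\pi_{k'}(s)\pi_k(t).\tag{A.6}$$
Summing gives $\|f_r\|^2\le C/\mathcal E$. Hence $\|I_r(f_r)\|_{L^2}\le C\mathcal E^{-1/2}$ by Lemma B.1.

### A.3 Step II. The remainders

We show that
$$\|R_1+\dots+R_5\|_{L^2}\le C(1+\log\mathcal E)/\mathcal E.\tag{A.7}$$

*The term $R_1$.* We have $\langle V_{k'},V_{-k}\rangle=\int g_{k'}g_{-k}\gamma^2dt$. Lemma B.2(i), the bound $\mu_k\le n$ and (A.4) give $|R_1|\le C\sum_kw_kk^2/n^2\le C/\mathcal E$.

*The term $R_2$.* Each factor is a sum of two integrals, of orders one and two. As in Step I, the squared norms of their kernels are at most $\sum_kw_k^2$ and $C\sum_kw_k^2k^2/\mu_k$. Each factor is thus $O(\mathcal E^{-1/2})$ in $L^4$, and $\|R_2\|_{L^2}\le C/\mathcal E$.

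*The term $R_3$.* If $y$ is one of the four frequencies, then $|j-y|_n\ge|y|-j\ge|y|/2$ and $\|Y_y\|_{L^4}\le Ca_y^{-1/2}$. Lemma B.2(iii) yields
$$\|D(y,y')\|_{L^2}\le C\big(|y|^{-1}a_y^{-1/2}+|y'|^{-1}a_{y'}^{-1/2}\big).$$
By (A.2), the $\Pi_k$-probability that $|y|=u$ is at most $3a_u/\mu_k$. Jensen's inequality and (A.3) therefore give
$$\sum_{s,t}\Pi_k(s,t)\|D(y,y')\|_{L^2}\le C\Big(\frac1{\mu_k}\sum_{u\ge\mu_k/8}u^{-2}\Big)^{1/2}\le\frac C{\mu_k}.\tag{A.8}$$
It follows that
$$\|R_3\|_{L^2}\le C\sum_k\frac{w_kk}{\mu_k}\le\frac C{\mathcal E}\sum_{k\in\mathcal K}\frac{q_k}k .$$
The lags $k\le\mathcal E$ contribute at most $1+\log\mathcal E$ to the last sum. The other lags contribute at most $\sqrt2$, by the Cauchy-Schwarz inequality.

*The term $R_4$.* Fix $k$ and one of the four choices of $(y,y')$. The number $r=j-y-y'$ is the sum of the other two frequencies, so $|d_r|\ge\mu_k/4$ by (A.3). By (A.1),
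$$c_r(v)\,{:}Y_yY_{y'}{:}=d_r^{-1}\big({:}V_rY_yY_{y'}{:}-V_0\,{:}Y_yY_{y'}{:}+D(y,y')\big).$$
Average this identity with respect to $\Pi_k$. Different pairs $(s,t)$ give orthogonal tensors $\mathbf y_y\otimes\mathbf y_{y'}$. The kernels of the two averaged Wick products thus have squared norms at most
$$\frac C{\mu_k^2}\sum_{s,t}\frac{\Pi_k(s,t)^2}{a_ya_{y'}}\le\frac C{\mu_k^4}.$$
Using $\|V_0\|_{L^4}\le C$ for the second term and (A.8) for the third, the average is $O(\mu_k^{-2})$ in $L^2$. Hence $\|R_4\|_{L^2}\le C\sum_kw_kk^2/\mu_k^2\le C/\mathcal E$.

*The term $R_5$.* By (A.1) and (A.3), each coefficient of $v$ in $R_5$ is $O(1/\mu_k)$ in $L^4$. Again (A.4) gives $\|R_5\|_{L^2}\le C/\mathcal E$.

This proves (A.7) and Theorem 3.1. ∎

### A.4 Step III. The information in the design

Here $j=0$, and the design is finite. Let $(\epsilon_i)$ be the real orthonormal system consisting of $\sqrt2\,{\rm Re}\,e_s$ and $\sqrt2\,{\rm Im}\,e_s$ for $a_s>0$, or of $e_s$ alone when it is real. Let $s(i)$ be the frequency of $\epsilon_i$.

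Suppose that $b=0$ and that $v$ is independent of $W$. Given $v$, the observations are equivalent to a centered Gaussian vector with covariance ${\rm Id}+\mathsf T(v-1)$, where
$$\mathsf T(u)_{ii'}=\sqrt{a_{s(i)}a_{s(i')}}\int_0^1\epsilon_i\epsilon_{i'}u\,dt,\qquad\|\mathsf T(u)\|_{\rm op}\le\sup|u| .$$
In the complex basis, $\|\mathsf T(u)\|_{\rm HS}^2=\sum_{x,y}a_xa_y|c_{x-y}(u)|^2$, with $x,y\in(-n/2,n/2]$. Among the pairs with $|x-y|_n=k\ge1$, those with $xy\ge0$ have total weight at most $4m_k$. The others satisfy $|x|+|y|\in\{k,n-k\}$, so there are $O(k)$ of them. Therefore
$$\|\mathsf T(u)\|_{\rm HS}^2\le C\sum_{1\le k\le n/2}(m_k+k)|c_k(u)|^2\qquad\text{if }\int_0^1u\,dt=0.\tag{$*$}$$

For real $h\in L^2[0,1]$, put $u_h(t)=\int_0^th$ and $\mathsf L(h)=\mathsf T(u_h)$. Let $S$ be the span of $1$, $t$, and the real and imaginary parts of those $g_k$ for which $m_k\ge k^2$. Then $\dim S\le2+2\mathcal I(a)$.

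The matrix $\mathsf L(h)$ depends on finitely many inner products of $h$. We can thus choose a finite-dimensional space $H\supset S$ such that $\mathsf L$ vanishes on $H^\perp$. Let $(h_i)$ be an orthonormal basis of $H\ominus S$, and set $J_{ii'}={\rm tr}(\mathsf L(h_i)\mathsf L(h_{i'}))$.

If $h\perp S$, then $\int u_h\,dt=0$ and $d_kc_k(u_h)=\int g_kh\,dt$, which vanishes when $m_k\ge k^2$. By $(*)$,
$$\|\mathsf L(h)\|_{\rm HS}^2\le C\sum_{1\le k\le n/2}\Big(q_k+\frac1k\Big)\Big|\int_0^1g_kh\,dt\Big|^2 .$$
The $g_k$ are orthogonal with norm at most one. Also, $0\le J\le J'$ implies $\|J\|_{\rm HS}\le\|J'\|_{\rm HS}$. We conclude that
$$\|J\|_{\rm HS}^2\le C\sum_k(q_k+1/k)^2\le C(1+\mathcal I(a)).\tag{$**$}$$

### A.5 Step IV. The lower bound

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[3/4,5/4]$ and positive exactly on $(1/2,3/2)$. Let $P_\theta$ be the model with
$$b=\beta=\rho=0,\qquad v(0)=1,\qquad dv=\sqrt\theta\,\chi(v)\,dZ .$$
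The process $v$ stays in $(1/2,3/2)$, and $P_\theta\in\mathcal P(2)$ for small $\theta$. Outside an event of probability at most $16\theta$, we have $\sqrt\theta\sup|Z|\le1/4$. In that case $v=1+\sqrt\theta Z$ and $\Gamma_0=\theta$. We compare $P_\theta$ with $P_{\theta_1}$, where $\theta_1=\theta(1+\delta)$ and $0<\delta\le1$.

For $x\in H$, put $\nu(x)=\|\mathsf L(x)\|_{\rm op}$. Let $\mathsf p_x$ be the density of $\mathcal N(0,{\rm Id}+\mathsf L(x))$ if $\nu(x)\le1/2$, and let $\mathsf p_x=\mathsf p_0$ otherwise. Let $Q_{\theta,\theta'}$ be the mixture of the $\mathsf p_x$ when $x$ is centered Gaussian, with covariance $\theta\,{\rm Id}$ on $S$ and $\theta'\,{\rm Id}$ on $H\ominus S$.

We have $\mathsf T(\sqrt\theta Z)=\mathsf L(x)$, where $x\sim\mathcal N(0,\theta\,{\rm Id}_H)$ is the projection of $\sqrt\theta\,dZ$ on $H$. Hence the law of the data under $P_\theta$ is within $16\theta$ of $Q_{\theta,\theta}$ in total variation, and likewise for $\theta_1$. We pass from $Q_{\theta,\theta}$ to $Q_{\theta_1,\theta_1}$ in two stages.

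On $S$ we compare the mixing laws directly. Pinsker's inequality gives
$${\rm TV}(Q_{\theta,\theta},Q_{\theta_1,\theta})\le\delta\sqrt{\dim S}.$$

On $H\ominus S$ we use the heat equation. Let $x_0$ have the mixing law of $Q_{\theta_1,\theta}$. Let $x_u-x_0$ be an independent standard Brownian motion in $H\ominus S$, so that $x_{\theta\delta}\sim\mathcal N(0,\theta_1{\rm Id}_H)$. Put $\kappa=\inf\{u:\nu(x_u)\ge1/2\}$. Since $\nu(x_u)^2$ is a submartingale, Doob's inequality gives
$$P(\kappa\le\theta\delta)\le4E\nu(x_{\theta\delta})^2\le4\theta_1E\sup_tZ_t^2\le16\theta_1 .$$

Let $\Delta=\sum_i\partial_{h_i}^2$ act on the parameter $x$. At each point $y$ of the sample space, the derivatives of $x\mapsto\mathsf p_x(y)$ are bounded on $\{\nu<1/2\}$. By Itô's formula,
$$E\,\mathsf p_{x_{\kappa\wedge\theta\delta}}(y)-E\,\mathsf p_{x_0}(y)=\frac12E\int_0^{\kappa\wedge\theta\delta}\Delta\mathsf p_{x_u}(y)\,du .$$
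Integrating the absolute value in $y$, and applying Lemma B.4 and $(**)$, we obtain
$${\rm TV}(Q_{\theta_1,\theta},Q_{\theta_1,\theta_1})\le16\theta_1+C\theta\delta\sqrt{1+\mathcal I(a)} .$$

The laws of the data under $P_\theta$ and $P_{\theta_1}$ are therefore within $80\theta+C\delta\sqrt{1+\mathcal I(a)}$ of each other. The same bound holds for an infinite design. Indeed, truncation does not increase $\mathcal I$, and the total variation distance is the supremum of the distances for the truncations.

Fix a small $\theta\le1/640$, and take $\delta=c_1(1+\mathcal I(a))^{-1/2}$ with $c_1$ so small that the distance is at most $1/4$. For any $\widehat T$,
$$P_\theta\big(|\widehat T-\Gamma_0|\ge\theta\delta/2\big)+P_{\theta_1}\big(|\widehat T-\Gamma_0|\ge\theta\delta/2\big)\ge\frac34-16\theta-16\theta_1\ge\frac12 .$$
This proves (5), and with it the lower bound in (6).

For the upper bound in (6), use the estimator $0$ if $\mathcal I(a)\le128$. Otherwise, for a finite design, apply Theorem 3.1 with all usable lags, for which $\mathcal E\ge\mathcal I(a)/2$. Infinite designs follow by truncation and monotone convergence in (2). ∎

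### A.6 Proof of Theorems 3.4 and 3.5

Here $j=0$, and constants may depend on $G$. Let $F_r^g$ be the symmetrization of $\mathcal I(a)^{1/2}f_r$, computed from block $g$. These kernels are real, because conjugation permutes their terms. By Steps I and II, $\|F_r^g\|\le C$ and
$$\mathcal I(a)^{1/2}(\widehat\Gamma^{(g)}-\Gamma_0)=\sum_{r=2}^4I_r(F_r^g)+o_P(1).$$
Let $\mathbf C(t)$ be the spot covariance matrix of $X$, acting by multiplication, and define
$$\mathcal V_{gg'}=\sum_{r=2}^4r!\,\big(F_r^g,\ \mathbf C^{\otimes r}F_r^{g'}\big),\tag{A.9}$$
where $(\cdot,\cdot)$ is the inner product of kernels. These variables are almost surely bounded along the sequence.

*Non-degeneracy.* The kernels $f_2$ and $f_4$ have non-negative coefficients in our orthogonal system. Symmetrization therefore reduces their squared norms by a factor of at most $r!$. On its support, $\Pi_k(s,t)\ge\pi_k(s)\pi_k(t)$. Hence
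$$\|f_2\|^2+\|f_4\|^2\ge c\sum_kw_k^2\Big(1+\frac{k^4}{m_k^2}\Big)\ge c\sum_k\frac{w_k^2}{q_k^2}=\frac c{\mathcal E}.$$
The kernel $f_2$ involves only $dv$. The kernel $f_4$ involves only $(dp,dB)$, whose spot covariance is ${\rm diag}(v,1)$. Thus $\mathcal V_{gg}\ge c\min_t\min\{1,v^4(t),\gamma^4(t)\}>0$.

*Orthogonality of the blocks.* Fix a path, two blocks $g\ne g'$, and $\eta>0$. Note that $n\ge\mathcal I(a)\to\infty$. A Fejér mean of $\mathbf C$, evaluated at $\varphi_n(t)$, gives a matrix function $\mathbf C'=\sum_{|z|\le L}\mathbf C_ze_z$ bounded by $\sup|\mathbf C|$. For a suitable $L$, it is eventually within $\eta$ of $\mathbf C$ on $[\eta,1-\eta]$.

The frequencies in each tensor sum to zero. Hence $|F_r^g|^2$ is invariant under a simultaneous rotation of all time variables by $1/n$, or by any amount if $n=\infty$. Each of its marginals therefore gives mass $O(\eta+1/n)$ to the complement of $[\eta,1-\eta]$. Replacing $\mathbf C$ by $\mathbf C'$ eventually changes (A.9) by $O(\eta)$.

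Under $\mathbf C'$, two tensors have a non-zero inner product only if their frequencies agree to within $L$ modulo $n$, up to order. For $r=2,3$, the lag is the smallest absolute frequency. For $r=4$, it is the difference between the two smallest. The two lags must therefore differ by at most $2L$.

At most $2L$ lags in each of the two blocks can contribute. By (A.6), each of them accounts for a part of $F_r^g$ or $F_r^{g'}$ of norm $O(\mathcal E^{-1/2})$. Since $\eta$ is arbitrary, $\mathcal V_{gg'}\to0$ almost surely.

*Contractions.* Splitting the $r$ variables of a kernel $F$ into two non-empty groups turns $F$ into an operator. Let $[F]$ be the largest of the resulting operator norms. We claim that $[F_r^g]\to0$.

Consider $f_2$, either half of $f_3$, or $f_4$. As the frequencies sum to zero, the operator is block diagonal. Its blocks are indexed by the sum $z$, modulo $n$, of the frequencies in the first group. There are two cases.

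- The value of $z$ determines $k$. By (A.6), the squared Hilbert-Schmidt norm of the block is at most $C/\mathcal E^2$.
- The value of $z$ determines one of $s,t$ once the other indices are given. The squared norm is then at most $C\mathcal E^{-2}\sum_kq_k^2/m_k\le C\mathcal E^{-2}\sum_kk^{-2}$.

Thus $[f_r]\le C/\mathcal E$, and $[F_r^g]\le C\mathcal E^{-1/2}\to0$. Note that every non-trivial contraction of a symmetric kernel $F$ with itself has norm at most $[F]\,\|F\|$.

*Stable convergence.* Write $dX=\Xi\,d\mathbf W+\mathbf b\,dt$, where $\mathbf W$ is a standard three-dimensional Brownian motion, on an extension if $|\rho|=1$. Freeze $\Xi$ and $\mathbf b$ at the left endpoints of $L$ equal cells. Denote the resulting integrals and covariances by $I_r^L$ and $\mathcal V^L$.

Given $\eta>0$, stop both processes when their coefficients first differ by more than $\eta$. By continuity, this happens with probability tending to zero as $L\to\infty$. Replacing the integrators one at a time in Lemma B.1(i) shows that the stopped integrals differ by $O(\eta)$ in $L^2$. Hence, as $L\to\infty$ and uniformly over the designs,
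$$I_r^L(F_r^g)-I_r(F_r^g)\to0\ \text{ in probability},\qquad\mathcal V^L-\mathcal V\to0\ \text{ a.s.}\tag{A.10}$$

Fix $L$. By Lemma B.1(ii), $I_r^L(F_r^g)$ can be computed by treating the frozen values as deterministic parameters and substituting them afterwards. It is a polynomial in these finitely many values, and its coefficients are multiple Wiener integrals. Their kernels are components of $F_r^g$ restricted to products of cells. In terms containing a drift, at least one variable is also integrated out.

The kernels of the drift terms have norm $O([F_r^g])$ and are negligible. The other kernels have bounded norms and, after symmetrization, vanishing contractions.

From any subsequence, extract a further one along which the covariances of these Wiener integrals converge, for every $L$. By Lemma B.3, $(\sum_rI_r^L(F_r^g))_g$ converges stably to a mixed normal vector with covariance $\lim\mathcal V^L$. By (A.10), $\mathcal V$ converges almost surely along this subsequence, and $(\sum_rI_r(F_r^g))_g$ converges stably to a mixed normal vector with covariance $\lim\mathcal V$.

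This matrix is diagonal with positive entries. The standardized vector thus has the limit $\mathcal N(0,{\rm Id}_G)$ along every such subsequence, which proves Theorem 3.4.

The interval in Theorem 3.5 misses $\Gamma_0$ exactly when all $G$ errors are positive or all are negative. The probability of this event tends to $2^{1-G}$. The bound on the length follows from Theorem 3.4. ∎

### A.7 Proof of Theorem 4.1

If $\mathcal I_j(a)=\infty$, choose finite truncations of the design with $\mathcal E\ge i^2$, for $i=1,2,\dots$. By Theorem 3.1, the Borel-Cantelli lemma and Remark A.1, the estimators converge almost surely to $\Gamma_j$ in every model. A continuous function on $[0,1]$ is a measurable function of its Fourier coefficients. This proves (ii) and the sufficiency in (i). The necessity in (i) follows from (5).

Suppose that $m_k=\infty$ for some $k\ge1$. For a truncated design,
$$\sum_s\pi_k(s)Y_{s+k}Y_{-s}-c_k(v)=I_2\Big(\sum_s\pi_k(s)\,\mathbf y_{s+k}\otimes\mathbf y_{-s}\Big).$$
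The squared norm of the kernel is the reciprocal of the truncated $m_k$, so $c_k(v)$ is recoverable. Since $m_0\ge m_k$, the same argument with $|Y_s|^2-\tau_s^2$ recovers $c_0(v)$. This proves both sufficiency statements in (iii).

Now suppose that $m_k<\infty$. Take $v$ from the model $P_\theta$ of Step IV, and consider also the model with variance
$$v'(t)=v(t)+\tfrac14\cos(2\pi kt-\phi).$$
It satisfies (A.I)-(A.III) with the same $\gamma$. Given $v$, the two sequences of observations $Y$ and $Y'$ are centered Gaussian. Their covariance operators, in the coordinates of Step III, are bounded and boundedly invertible. By $(*)$, they differ by a Hilbert-Schmidt operator. The Feldman-Hájek theorem states that such Gaussian laws are equivalent. Hence so are the laws of $(v,Y)$ and $(v,Y')$.

If $\Phi$ recovers a functional $\Psi(v)$, equivalence gives $\Phi(Y')=\Psi(v)$ almost surely. Recoverability in the second model gives $\Phi(Y')=\Psi(v')$. Thus $\Psi(v)=\Psi(v')$ almost surely, for every $\phi$.

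This fails for $c_k(v)$ and for $v(t_0)$. It also fails for $\int fv\,dt$ whenever $c_k(f)\ne0$. The remaining statements follow. ∎

### A.8 Proof of Theorem 4.2

(i) Suppose that $\Lambda$ is infinite and $\mathcal I(a)<\infty$. Then there is a $K$ with $\sum_{k\ge K}m_k^2/k^4<\infty$. The Cauchy-Schwarz inequality, applied to the tails of this series, gives
$$\sum_{K\le k\le x}m_k=o(x^{5/2}).$$

Let $\lambda_1<\dots<\lambda_M$ be the elements of $\Lambda\cap[1,N]$, where $M\ge2K$. The $M-K$ differences $\lambda_{i+K}-\lambda_i$ are at least $K$, and their sum is at most $KN$. At least $M/4$ of them are therefore at most $4KN/M$, so that
$$M/4\le\sum_{K\le k\le4KN/M}m_k .$$
As $N\to\infty$, this forces $N/M\to\infty$ and then $M=o((N/M)^{5/2})$. That is, $M=o(N^{5/7})$. Statement (i) now follows from Theorem 4.1(i).

(ii) and (iii). Put $\phi_r(x)=(x+r)^\alpha-x^\alpha$. If $\lfloor(i+r)^\alpha\rfloor-\lfloor i^\alpha\rfloor=k$, then $r\le k$ and $|\phi_r(i)-k|<1$. For $\alpha\ge2$ we have $\phi_r'\ge2$, so $m_k\le k$ and $\mathcal I(a)<\infty$.

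Let $1<\alpha<2$ and $\zeta=(2-\alpha)/(\alpha-1)$. On the interval where $|\phi_r-k|<1$, we have $r(x+r)^{\alpha-1}\le\phi_r(x)\le2k$. Therefore, with constants depending on $\alpha$,
$$\phi_r'(x)\ge\alpha(\alpha-1)\,r\,(x+r)^{\alpha-2}\ge c\,r^{1+\zeta}k^{-\zeta}.$$
Summing the numbers of solutions over $r\le k$ gives
$$m_k\le k+Ck^\zeta .$$
In particular, $m_k$ is finite for every $k\ge1$. If $\alpha>7/5$, then $\zeta<3/2$ and $\mathcal I(a)<\infty$, which proves (iii).

For a lower bound, let $k$ be large. Where $\phi_1(x)\ge k$, we have $x\ge ck^{1/(\alpha-1)}$ and hence $\phi_1'(x)\le Ck^{-\zeta}$. So there are $M\ge ck^\zeta$ consecutive integers $i$ with $k\le\phi_1(i)\le k+1/2$.

For these $i$, each gap $\lfloor(i+1)^\alpha\rfloor-\lfloor i^\alpha\rfloor$ equals $k$ or $k+1$. The gaps telescope to at most $M(k+1/2)+1$, so at least $M/2-1$ of them equal $k$. Thus $m_k\ge ck^\zeta$ for all large $k$.

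If $\alpha\le7/5$, then $\zeta\ge3/2$. The terms of $\mathcal I_j(a)$ are then eventually at least $c/k$, so $\mathcal I_j(a)=\infty$ for every $j$. Statement (ii) follows from Theorem 4.1(ii)-(iv). ∎

## Appendix B: some properties of iterated integrals and Gaussian densities

For $f\in L^2([0,1];\mathbb C^3)^{\otimes r}$ with symmetrization $\tilde f$, define
$$I_r(f)=r!\int_{t_1<\dots<t_r}\tilde f\cdot dX_{t_1}\otimes\dots\otimes dX_{t_r}.$$
For $F_i=I_1(\mathbf f_i)$, write ${:}F_1\cdots F_r{:}=I_r(\mathbf f_1\otimes\dots\otimes\mathbf f_r)$. The bracket $\langle F_i,F_{i'}\rangle$ is the complex-bilinear covariation of the two integrals at time $1$.

**Lemma B.1.** *(i) Consider an $r$-fold iterated integral of a deterministic kernel $f$ against continuous Itô semimartingales whose drift and diffusion coefficients are bounded by $A_1,\dots,A_r$. Its $L^4$ norm is at most $C_rA_1\cdots A_r\|f\|$.*

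*(ii) The product ${:}F_1\cdots F_r{:}$ is the coefficient of $z_1\cdots z_r$ in*
$$\exp\Big(\sum_iz_iF_i-\frac12\sum_{i,i'}z_iz_{i'}\langle F_i,F_{i'}\rangle\Big).$$
*Consequently, the product of two Wick products is a sum over the partial matchings between their factors. Each term is the product of the matched brackets and the Wick product of the unmatched factors.*

*Proof.* The Burkholder-Davis-Gundy and Minkowski inequalities bound the $L^4$ norm of the integral of $H$ against the $i$-th integrator by $CA_i(\int_0^1\|H_t\|_{L^4}^2dt)^{1/2}$. Induction gives (i).

For equal real $\mathbf f_i$, (ii) is the classical identity between iterated integrals and Hermite polynomials. It follows from Itô's formula for any continuous semimartingale. Both sides are symmetric and multilinear, so the general case follows by polarization. Multiplying two generating functions gives the product formula. ∎

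Let $g_r$ be the piecewise linear interpolation of $e^{-2\pi{\rm i}rt}$ on the grid $\{0,1/n,\dots,1\}$. For $n=\infty$, let $g_r=e_r$, and read "$1/n$-periodic" as "constant".

**Lemma B.2.** *(i) We have $g_r=e_r\psi_r$, where $\psi_r$ is $1/n$-periodic and $|\psi_r|\le1$. Moreover, $\|g_r\|^2\ge1/3$ and $\sup_t|g_r(t)-e^{-2\pi{\rm i}rt}|\le Cr^2/n^2$. If $|z|_n>0$, then $\int_0^1e_z\psi\,dt=0$ for every bounded $1/n$-periodic $\psi$.*

*(ii) We have $4|r|_n\le|d_r|\le2\pi|r|_n$. For every continuous semimartingale $u$, $d_rc_r(u)=\int_0^1(g_r-1)\,du$.*

*(iii) In $\mathcal P(A)$, $\|\langle V_r,Y_x\rangle\|_{L^4}\le C/|r+x|_n$.*

*Proof.* We take $n$ finite, the other case being simpler. Put $\omega=e^{-2\pi{\rm i}r/n}$. Then $\psi_r(t)=1+(\omega-1)(nt-\lfloor nt\rfloor)$ and $\|g_r\|^2=(2+{\rm Re}\,\omega)/3$. The rest of (i) follows from the error bound for linear interpolation and a geometric sum.

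For (ii), note that $|d_r|=2n|\sin(\pi r/n)|$, $g_r'=-d_re_r$ and $g_r(0)=g_r(1)=1$, and integrate by parts.

For (iii), the leverage $\ell=\rho\sigma\gamma$ is a bounded Itô semimartingale with bounded coefficients. With $\Theta(t)=\int_t^1g_re_x\,du$,
$$\langle V_r,Y_x\rangle=\int_0^1g_re_x\,\ell\,dt=\ell(0)\Theta(0)+\int_0^1\Theta\,d\ell .$$
The integrals of $g_re_x=e_{r+x}\psi_r$ over the grid cells form a geometric progression. Hence $|\Theta|\le2/|d_{r+x}|+1/n\le1/|r+x|_n$, and Lemma B.1(i) applies. ∎

The next lemma is the fourth moment theorem of Nualart and Peccati [13] and Peccati and Tudor [16]; see [12, Theorems 5.2.7 and 6.2.3].

**Lemma B.3.** *Consider a sequence of vectors of real multiple Wiener integrals with respect to $\mathbf W$, of fixed orders at least two. Suppose that the covariance matrices converge, and that all non-trivial contractions of each symmetric kernel with itself tend to zero. Then the vectors converge stably to a centered Gaussian vector with the limiting covariance, independent of the underlying $\sigma$-field.*

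*Proof.* The cited theorems give convergence in law, also after adjoining finitely many fixed first-order integrals. These are uncorrelated with the vector, so the convergence is stable with respect to $\sigma(\mathbf W)$, with an independent limit. Since the vectors are $\sigma(\mathbf W)$-measurable, conditioning extends this to any larger $\sigma$-field. ∎

**Lemma B.4.** *In the notation of Steps III and IV, if $\nu(x)<1/2$, then $\int|\Delta\mathsf p_x(y)|\,dy\le5\|J\|_{\rm HS}$.*

*Proof.* Put $\Sigma={\rm Id}+\mathsf L(x)$, $\mathsf K(h)=\Sigma^{-1/2}\mathsf L(h)\Sigma^{-1/2}$ and $\mathsf K_i=\mathsf K(h_i)$. For small $h,h'$, a Gaussian integration gives
$$\int\frac{\mathsf p_{x+h}\,\mathsf p_{x+h'}}{\mathsf p_x}\,dy=\det\big({\rm Id}-\mathsf K(h)\mathsf K(h')\big)^{-1/2}.$$
Applying $\Delta$ in both $h$ and $h'$ at zero, we obtain
$$\int\frac{(\Delta\mathsf p_x)^2}{\mathsf p_x}\,dy=\frac12\sum_{i,i'}({\rm tr}\,\mathsf K_i\mathsf K_{i'})^2+\sum_{i,i'}{\rm tr}(\mathsf K_i\mathsf K_{i'}\mathsf K_i\mathsf K_{i'}).$$

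Let $\mathsf R_{abcd}=\sum_i(\mathsf K_i)_{ab}(\mathsf K_i)_{cd}$. The first sum equals $\sum\mathsf R_{abcd}^2$. The second equals $\sum\mathsf R_{abcd}\mathsf R_{bcda}$, which is no larger by the Cauchy-Schwarz inequality.

Since $\|\mathsf K(h)\|_{\rm HS}\le2\|\mathsf L(h)\|_{\rm HS}$, the Gram matrix of the $\mathsf K_i$ is at most $4J$. The integral is thus at most $24\|J\|_{\rm HS}^2$, and the Cauchy-Schwarz inequality completes the proof. ∎
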